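# Quantum state tomography without readout calibration: the exact rank threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli basis tomography on hardware usually includes a calibration run, which measures the $2^n\times2^n$ readout error matrix on states that must be trusted. We ask when a low-rank state makes this run unnecessary. The readout matrix is unknown, invertible and arbitrarily correlated, and only the usual $3^n$ settings are measured. For $n\ge5$ and almost every state of rank $r$, the raw data leave finitely many possibilities for the state and the readout matrix if $r\le 2^n-3^{n/2}$. Above this rank, they leave a continuum whenever the readout matrix has positive entries. For $n\ge 6$ and $r\le 2^{n-1}-3^{(n-1)/2}$, the only ambiguity is a global spin flip. Up to the threshold, factored gradient descent with momentum converges locally to the exact state from the raw data. For generic pure states, we give a stable closed-form reconstruction whose running time is nearly linear in the size of the data.

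## 1 Introduction

Quantum state tomography (QST) estimates a density matrix from the outcomes of known measurements. On present devices the measurements are not fully known, because outcomes are misreported, with errors that may be correlated across qubits.

Kim, Kollias, Kalev, Wei and Kyrillidis [1] reconstruct 6- and 8-qubit states with Momentum-Inspired Factored Gradient Descent (`MiFGD`). Their experiment has two stages. First, all $2^n$ computational basis states are prepared and measured, which gives a full calibration matrix $C$. Second, the outcomes of the Pauli settings are corrected with $C$, and a low-rank state is fitted to them. The first stage trusts state preparation, the very thing that QST is meant to test. Low rank is used only in the second stage.

We ask whether low rank can replace the first stage: *for which ranks do the raw Pauli basis data determine both the state and the whole matrix $C$?*

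The closest known guarantee for an arbitrary $C$ applies entangling circuits to the state before readout [2]. Here no gate or setting is added to the experiment. We prove the following.

- *i)* The readout matrix hides exactly $3^n-1$ parameters of a generic state. A rank constraint removes this freedom precisely when $r\le2^n-3^{n/2}$.
- *ii)* For ranks up to nearly half the dimension, the state and $C$ are unique up to one unavoidable symmetry.
- *iii)* With a sensing map built from the raw data, `MiFGD` converges locally at an accelerated linear rate, with no error floor.
- *iv)* A generic pure state can be recovered in closed form. For Haar-random states, a number of shots polynomial in $2^n$ suffices.

## 2 Results

### 2.1 Setup

Let $d=2^n$. A setting $b\in\{\mathsf x,\mathsf y,\mathsf z\}^n$ measures $\sigma_{b_i}$ on qubit $i$ and records the eigenvalues $+1,-1$ as $0,1$. Let $p_b(\rho)\in\mathbb R^d$ be the ideal outcome distribution, and let $P(\rho)$ be the $d\times3^n$ matrix with these columns. The map $P$ extends to an injective linear map on $\mathbb C^{d\times d}$.

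A *readout matrix* is a column-stochastic $d\times d$ matrix. As in [1], it is the same for all settings. A state $\rho^\star$ and a readout matrix $C$ give the raw data
$$Q=C\,P(\rho^\star).$$

**Definition 1.** A *rank-$r$ explanation* of $Q$ is a pair $(\rho',C')$ with $C'P(\rho')=Q$, where $\rho'$ is a density matrix of rank at most $r$ and $C'$ is a readout matrix.

One ambiguity is always present. The spin flip $\tilde\rho=\sigma_{\mathsf y}^{\otimes n}\rho^{T}\sigma_{\mathsf y}^{\otimes n}$ satisfies $P(\tilde\rho)=FP(\rho)$, where $F$ complements all outcome bits. Hence $(\tilde\rho^\star,CF)$ also explains $Q$. At most one of $C$ and $CF$ has all diagonal entries above $1/2$, so weak prior knowledge separates the two.

"Almost every state of rank $r$" means $UU^\dagger/\mathrm{Tr}(UU^\dagger)$ for Lebesgue-almost every $U\in\mathbb C^{d\times r}$.

### 2.2 The rank threshold

**Theorem 1 (Informal).** *For almost every state of rank $r$, the raw data determine the state and the readout matrix up to finitely many choices exactly when $r\le2^n-3^{n/2}$. Up to rank $2^{n-1}-3^{(n-1)/2}$, the spin flip is the only alternative.*

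The formal statement is Theorem 2 in the Methods section. For the system sizes in [1], the bounds are:

| Qubits | Dimension | Finitely many explanations | Unique up to spin flip |
|---|---|---|---|
| 6 | 64 | $r\le37$ | $r\le16$ |
| 8 | 256 | $r\le175$ | $r\le81$ |
| 12 | 4096 | $r\le3367$ | $r\le1627$ |

The data have $6^n$ entries and there are fewer than $2\cdot4^n$ unknowns, so a naive count predicts no threshold. The obstruction is a symmetry. Resetting a qubit to an eigenstate of $\sigma_{\mathsf x}+\sigma_{\mathsf y}+\sigma_{\mathsf z}$ affects all three of its settings in the same way, so it cannot be told apart from a readout error. Combinations of such resets form a group of dimension $3^n-1$, whereas the rank-$r$ states have codimension $(d-r)^2$. The main work is to show that the rank constraint removes all these parameters as soon as the dimensions allow it.

### 2.3 GHZ and Hadamard states

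The named test states of [1] are not generic, and they behave differently from one another.

**Proposition 1.** *Let $n\ge3$ and let $C$ be invertible. If $\rho^\star$ is the `GHZ` or `GHZ`$_-$ state, every rank-one explanation with invertible $C'$ has $\rho'\in\{\rho^\star,\tilde\rho^\star\}$. If $\rho^\star$ is the `Hadamard` state $|+\rangle^{\otimes n}$ and $C$ has positive entries, a continuum of pure states explains the data.*

## 3 Discussion

A generic state calibrates its own readout once it has $3^{n/2}\approx d^{0.79}$ zero eigenvalues. The readout errors may be strong, and they need no product structure.

The results have limits. Between the two bounds of Theorem 1 we prove finiteness, and uniqueness remains open. The threshold is proved for $n\ge5$. For $r>1$ the algorithmic guarantee is local, and we do not bound its condition number. The single-qubit basis rotations are assumed exact. Finally, a generic full-rank state is not identifiable. For nearly pure states, Theorem 4 bounds the resulting error by treating the impurity as a perturbation of $Q$.

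### 3.1 Related Work

*Simultaneous tomography of state and readout.* Jayakumar et al. [2] also allow an arbitrary stochastic matrix. Using $n$-qubit Clifford circuits, they reduce the ambiguity to one parameter, which prior information such as purity fixes. They need neither a generic state nor an invertible matrix. With Pauli settings alone, the ambiguity has $3^n-1$ parameters, and their argument does not apply. Taherpour, Sadeghi and Giannakis [3] estimate states and readout matrices on overlapping regions, and derive a local identifiability condition for that model.

*Blind tomography.* Self-calibrating QST was demonstrated in [4]. The idea of using low rank for this purpose is due to Roth et al. [5]. Their guarantee assumes a restricted isometry property, which they verify for Gaussian measurements. Jeanette et al. [6] fit up to nine physical error parameters to three-qubit Pauli data. Here all $d(d-1)$ readout parameters are free.

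*Factor analysis.* Our threshold is analogous to Ledermann's bound for separating a low-rank matrix from a diagonal one [7]. The last step in the proof of Theorem 2(c) is the argument of Anderson and Rubin [8]. In factor analysis the space of perturbations is fixed, while ours depends on the unknown state.

*Tools.* We use a sumset inequality for the cube [9, 10], the standard tangent space bound for Hankel matrices of given rank [11], and the classification of rank-one preservers [12]. The local analysis of momentum by linearization goes back to Polyak [13].

## 4 Methods

**An adapted basis.** Except in Section 5.4, matrices are written in the product eigenbasis of $\sigma_{\mathsf x}+\sigma_{\mathsf y}+\sigma_{\mathsf z}$. Let $\omega=e^{2\pi \mathrm i/3}$. With suitable phases, and with the settings labelled by $\mathbb Z_3$,
$$\sigma_b=\frac1{\sqrt3}\begin{pmatrix}1&\sqrt2\,\omega^{-b}\\ \sqrt2\,\omega^{b}&-1\end{pmatrix}.$$
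Put $m_+=(1,1)^T/2$ and $m_-=(1,-1)^T/\sqrt6$, and set
$$m_{01}=m_{10}=m_-,\qquad m_{00}=m_++m_-/\sqrt2,\qquad m_{11}=m_+-m_-/\sqrt2 .$$
A one-qubit matrix unit satisfies $p_b(E_{xy})=\omega^{b(y-x)}m_{xy}$. Hence, for $\xi\in\{-1,0,1\}^n$,
$$\hat p_\xi(X):=3^{-n}\sum_b\omega^{-b\cdot\xi}p_b(X)=\sum_{y-x=\xi}X_{xy}\bigotimes_i m_{x_iy_i}.\tag{1}$$
The same transform of the columns of $Q$ gives $\hat q_\xi=C\hat p_\xi(\rho^\star)$.

We write $\bar x$ for the complement of a bit string, and $\mathbf 0,\mathbf 1$ for the constant strings. Once a qubit $i$ is fixed, $(z,x')$ denotes $x'$ with $z$ inserted at position $i$.

**Theorem 2 (Rank threshold).** *Let $n\ge5$ and $1\le r\le d$. For almost every state $\rho^\star$ of rank $r$, the following hold for every invertible readout matrix $C$.*

*(a) If $r\le2^n-3^{n/2}$, then $Q$ has finitely many rank-$r$ explanations.*

*(b) If $r>2^n-3^{n/2}$ and $C$ has positive entries, then $(\rho^\star,C)$ lies on a manifold of rank-$r$ explanations with distinct states. Its dimension is at least $3^n-1-(d-r)^2\ge1$.*

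*(c) If $n\ge6$ and $r\le2^{n-1}-3^{(n-1)/2}$, the only rank-$r$ explanations are $(\rho^\star,C)$ and $(\tilde\rho^\star,CF)$.*

**`MiFGD` on raw data.** Let $\Pi$ be the orthogonal projector onto the row space of $Q$. It does not depend on the invertible matrix $C$. On Hermitian matrices, define
$$\mathcal A(X)=\big(P(X)(I-\Pi),\ \mathrm{Tr}\,X\big),\qquad \mathbf y=(0,1).$$
The recursion of [1], started from $Z_0=U_0\in\mathbb C^{d\times r}$, is
$$U_{i+1}=Z_i-\eta\,\mathcal A^\dagger\big(\mathcal A(Z_iZ_i^\dagger)-\mathbf y\big)Z_i,\qquad Z_{i+1}=U_{i+1}+\mu(U_{i+1}-U_i).$$
Write $\rho^\star=U^\star U^{\star\dagger}$. Let $\ell\le L$ be the extreme nonzero eigenvalues of the Hessian of $\frac14\|\mathcal A(UU^\dagger)-\mathbf y\|^2$ at $U^\star$, and let $\kappa=L/\ell$.

**Theorem 3 (Accelerated local convergence).** *In the setting of Theorem 2(a), take $\eta=1/L$ and $\mu=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $U_0$ is close enough to $U^\star$, then*
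$$\limsup_{i\to\infty}\|U_iU_i^\dagger-\rho^\star\|_F^{1/i}\le1-\kappa^{-1/2}.$$

The readout matrix then follows from $C=QP(\rho^\star)^+$, since $P(\rho^\star)$ has rank $d$ (Lemma 1).

**Pure states.** For a nowhere vanishing function $f$ on a cube, let $D_if(x')=f(0,x')/f(1,x')$. The spin flip of a unit vector $\psi$ is $\tilde\psi_x=(-1)^{|x|}\overline{\psi_{\bar x}}$. Set $w=\psi/\tilde\psi$ entrywise, and
$$\gamma(\psi)=\min\Big\{\min_x|\psi_x|,\ \min_i|\mathrm{Im}\,D_iw(\mathbf 0)|,\ \min_{i>1}|D_1D_iw(\mathbf 0)-1|\Big\}.$$

**Algorithm 1** (input: $Q$).

1. Compute all $\hat q_\xi$. Put $c=\hat q_{\mathbf 1}$, $\pi(v)=c^\dagger v/\|c\|^2$ and $A_x=\pi(\hat q_{\bar x-x})$.
2. For each qubit $i$ and all $x'\in\{0,1\}^{n-1}$, let $v(x')=\hat q_{(0,\bar x'-x')}$ and $v^\perp=v-\pi(v)c$. Put
$$s(x')=\sqrt2\,\pi(v(x')),\qquad t(x')=v^\perp(\mathbf 0)^\dagger v^\perp(x')/\|v^\perp(\mathbf 0)\|^2 .$$
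Find $\alpha,\beta$ from the two linear equations
$$\alpha t^2+2\beta st=s^2+4A_{(0,x')}A_{(1,x')},\qquad x'\in\{\mathbf 0,\mathbf 1\}.\tag{2}$$
Set $f_i^\pm(x')=\big(s-\beta t\pm\sqrt{\alpha+\beta^2}\;t\big)/(2A_{(1,x')})$.
3. Take $f_1=f_1^+$. For $i>1$, take the $f_i\in\{f_i^+,f_i^-\}$ that minimizes $|D_1f_i(\mathbf 0)-D_if_1(\mathbf 0)|$.
4. Set $\phi_{\mathbf 0}=1$. Compute each $\phi_x$ from the ratios $D_i\phi=f_i$ along a shortest path from $\mathbf 0$. Output $\phi/\|\phi\|$.

**Theorem 4 (Closed-form recovery).** *Let $n\ge2$, $\rho^\star=\psi\psi^\dagger$ and $\gamma=\min\{\gamma(\psi),\sigma_{\min}(C)\}>0$. Algorithm 1 returns $\psi$ or $\tilde\psi$, up to phase, in $O(n6^n)$ arithmetic operations. There is an absolute constant $\mathsf c$ such that:*

- *errors of at most $\epsilon\le(\gamma/d)^{\mathsf c}$ in the entries of $Q$ leave the output within $(d/\gamma)^{\mathsf c}\epsilon$ of $\psi$ or $\tilde\psi$, up to phase;*
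- *a Haar-random $\psi$ has $\gamma(\psi)\ge(\delta/d)^{\mathsf c}$ with probability at least $1-\delta$.*

By Hoeffding's inequality, a Haar-random state is therefore recovered to accuracy $\varepsilon$, up to spin flip, from $\mathrm{poly}(d,1/\delta,1/\sigma_{\min}(C))/\varepsilon^2$ shots, with probability at least $1-2\delta$.

## 5 Detailed proofs

### 5.1 Proof of Theorem 2

**Resets.** On one qubit, let $R_z(X)=\mathrm{Tr}(X)E_{zz}$ for $z=0,1$. Since $R_zR_{z'}=R_z$, the space
$$\mathcal R=\mathrm{span}\{\mathrm{id},R_0,R_1\}^{\otimes n}$$
is an algebra of dimension $3^n$. The tensor monomials other than $\mathrm{id}$ span an ideal $\mathcal R^\circ$. Let $G$ be the group of invertible elements of $\mathrm{id}+\mathcal R^\circ$. It contains $\Theta=(\mathrm{id}-R_0-R_1)^{\otimes n}$, and $\Theta X=(-1)^n\tilde X$.

A reset vanishes on off-diagonal matrix units and has diagonal output. Consequently, for $a\in\mathcal R^\circ$,
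$$(aX)_{x\bar x}=0,\qquad (aX)_{(z,x'),(z,\bar x')}=a_{i,z}\big(X_{(0,x'),(0,\bar x')}+X_{(1,x'),(1,\bar x')}\big).\tag{3}$$
Here $a_{i,z}$ is the coefficient of the monomial that resets only qubit $i$, to $z$.

Call $X$ *nondegenerate* if every partial trace $\mathrm{Tr}_AX$, $A\subseteq[n]$, has a nonzero antidiagonal entry. For $A=[n]$ this means $\mathrm{Tr}\,X\neq0$. Let $M_r$ be the irreducible variety of complex matrices of rank at most $r$. Call $X=UV^T$ *generic* if the entries of $U,V\in\mathbb C^{d\times r}$ are algebraically independent over $\mathbb Q$.

The all-ones matrix is nondegenerate, so generic matrices are too. For almost every $U$, the matrix $X=UU^\dagger$ is generic. We fix such an $X$ and let $\rho^\star=X/\mathrm{Tr}\,X$.

Let $(\rho',C')$ be an explanation. By Lemma 1, $Q$ has rank $d$, so $C'$ is invertible. The same lemma gives an invertible $a\in\mathcal R$ with $C'^{-1}C=B_a$ and $\rho'=a\rho^\star$. This $a$ is a multiple of some $g\in G$, and $\mathrm{Tr}\,\rho'=1$ fixes the multiple. The explanations therefore inject into
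$$S(X)=\{g\in G:\ \mathrm{rank}(gX)\le r\}.$$

**Claim.** *Let $n\ge5$ and $1\le r\le d-3^{n/2}$, and let $X=UV^T$ be generic. If $a\in\mathcal R^\circ$ and $aX$ is tangent to $M_r$ at $X$, then $a=0$.*

The difficulty is that the space $\mathcal R^\circ X$ and the kernels of $X$ depend on each other. We separate them by moving $X$ to rank one while keeping track of part of its kernels.

Let $k=\lceil3^{n/2}\rceil\le d-r$. Consider the triples $(Y,K',K)$ where $Y\in M_r$, and $K'\subseteq\ker Y^T$ and $K\subseteq\ker Y$ have dimension $k$. They form an irreducible variety: it is the image of $GL_d\times GL_d$ times the variety of $(d-k)\times(d-k)$ matrices of rank at most $r$. It projects onto $M_r$.

Call a triple *good* if no nonzero $a\in\mathcal R^\circ$ makes the bilinear form $aY$ vanish on $K'\times K$. This is a Zariski-open condition. By Lemmata 2 and 3, there is a good triple with $Y$ of rank one. So good triples are dense, and one of them has $Y=UV^T$ of rank exactly $r$.

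Tangent vectors at this $Y$ have the form $\dot UV^T+U\dot V^T$, and they vanish on $K'\times K$. Hence the conclusion holds at $Y$. It says that the map $(a,\dot U,\dot V)\mapsto a(UV^T)+\dot UV^T+U\dot V^T$ has rank $3^n-1+\dim M_r$. A nonzero minor of this map is an integer polynomial in $(U,V)$, so the conclusion holds at every generic $X$. This proves the Claim.

**Part (a).** By the Claim, the map $\Psi(g,Y)=gY$ on $G\times M_r$ has injective differential at $(\mathrm{id},X)$. Its domain is irreducible, so $\Psi$ is generically finite. That is, the whole fibre through each point of a dense open set, defined over $\overline{\mathbb Q}$, is finite. As $X$ is generic, this open set contains a point $(g,X)$. Translating its fibre by $g^{-1}$ shows that
$$\Psi^{-1}(X)=\{(h^{-1},hX):h\in S(X)\}$$
is finite. This argument applies to every generic $X=UV^T$, Hermitian or not.

**Part (b).** Let $G_{\mathbb R}$ be the group of invertible real combinations of monomials whose coefficients sum to one. It has dimension $3^n-1$, and it preserves trace and Hermiticity. The rank-$r$ states form a connected analytic manifold of dimension $d^2-(d-r)^2-1$.

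Consider the map $(g,\rho')\mapsto g\rho'$ from the product of these manifolds to the unit-trace Hermitian matrices, which have dimension $d^2-1$. The rank of its differential does not depend on $g$. By analyticity, it is maximal for almost every $\rho'$, and then it is locally constant. By the constant rank theorem, the fibre through $(\mathrm{id},\rho^\star)$ is locally a manifold of dimension at least $3^n-1-(d-r)^2$. This number is positive, because $(d-r)^2<3^n$ and $3^n-1\equiv2\pmod3$ is not a square.

On this fibre, $Q=CB_gP(\rho')$. The matrix $B_g$ is real and has unit column sums, so $CB_g$ is stochastic for $g$ near $\mathrm{id}$. By Lemma 1, distinct $g$ give distinct states $\rho'=g^{-1}\rho^\star$.

**Part (c).** Let $g\in S(X)$ and fix a qubit $i$. Discarding the monomials that reset qubit $i$ is an algebra homomorphism. It sends $g$ to an element $h=g^{(i)}$ of the group $G$ for $n-1$ qubits.

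Split $U$ into $U_0,U_1$ and $V$ into $V_0,V_1$ according to the $i$th bit of the row index. The two off-diagonal blocks of $gX$ are
$$h(U_0V_1^T)\quad\text{and}\quad h(U_1V_0^T).$$
Both have rank at most $r$. By part (a) for $n-1$ qubits, $h$ lies in a finite set defined over $\mathbb Q(U_0,V_1)$. Its coefficients are therefore algebraic over this field. They are likewise algebraic over $\mathbb Q(U_1,V_0)$. The generators of the two fields are jointly algebraically independent, so the coefficients of $h$ are algebraic over $\mathbb Q$.

The $(r+1)$-minors of $h(U_0V_1^T)$ are thus polynomials over $\overline{\mathbb Q}$ that vanish at an algebraically independent point. They vanish identically. Since $h$ is invertible, $h(M_r)=M_r$. For $1\le j<d/2$, the singular locus of $M_j$ is $M_{j-1}$, so $h(M_1)=M_1$.

By Marcus and Moyls [12], a linear map that sends rank-one complex square matrices to rank-one matrices is $Y\mapsto AYB$ or $Y\mapsto AY^TB$, with $A,B$ invertible. The map $\Theta$ is of the second kind. Hence one of $h$ and $\Theta h$, say $h'$, is of the first kind.

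Since $h'\in G$ fixes every $E_{x\bar x}$, the matrices $A$ and $B$ are diagonal. So $h'$ rescales each matrix unit. By (3), this forces all single-reset coefficients of $h'$ to vanish. Therefore $A_{xx}B_{yy}=1$ whenever $x$ and $y$ agree in at most one position. The cube is connected, so $A$ is scalar and $h'=\mathrm{id}$.

Thus $g^{(i)}\in\{\mathrm{id},\Theta\}$ for every $i$. The choice is the same for all $i$, as one sees by discarding two qubits in either order. Replacing $g$ by $\Theta g$ if needed, assume that every $g^{(i)}$ is $\mathrm{id}$. Then each monomial of $g-\mathrm{id}$ resets all qubits, so $gX=X+D$ with $D$ diagonal.

Given an index $x$, choose disjoint index sets $I,J$ of size $r$ that avoid $x$. This is possible because $2r<d$. The minor of $X+D$ on rows $I\cup\{x\}$ and columns $J\cup\{x\}$ must vanish, and it equals $\pm D_{xx}\det X_{I,J}$. Hence $D=0$, and $g=\mathrm{id}$ by Lemma 1. So $S(X)=\{\mathrm{id},\Theta\}$. ∎

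### 5.2 Proof of Theorem 3

The Hessian at $U^\star$ is the quadratic form $\Delta\mapsto\frac12\|\mathcal A(Y)\|^2$, where $Y=\Delta U^{\star\dagger}+U^\star\Delta^\dagger$. If it vanishes at $\Delta$, the rows of $P(Y)$ lie in the row space of $P(\rho^\star)$. By Lemma 1, $Y=\lambda\rho^\star+a\rho^\star$ with $a\in\mathcal R^\circ$. Both $Y$ and $\rho^\star$ are tangent to $M_r$, so $a=0$ by the Claim. Then $\mathrm{Tr}\,Y=0$ gives $Y=0$. The null space of the Hessian is therefore $\{U^\star\Omega:\Omega^\dagger=-\Omega\}$.

The step $(U_i,U_{i-1})\mapsto(U_{i+1},U_i)$, with $U_{-1}=U_0$, commutes with right multiplication by $r\times r$ unitaries. This action is free near $(U^\star,U^\star)$. So the step descends to a smooth map on the quotient, with a fixed point there.

Each Hessian eigenvalue $\lambda$ contributes the roots of
$$z^2-(1+\mu)(1-\eta\lambda)z+\mu(1-\eta\lambda)$$
to the spectrum of the Jacobian. For $\lambda\in[\ell,L]$ the discriminant is nonpositive, and the roots have modulus $\sqrt{\mu(1-\eta\lambda)}\le1-\kappa^{-1/2}$. For $\lambda=0$ the roots are $1$ and $\mu\le1-\kappa^{-1/2}$. The eigenvectors for $1$ are tangent to the orbit and disappear in the quotient.

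The fixed point thus attracts nearby points at the stated asymptotic rate. Finally, $U_iU_i^\dagger$ is a smooth function on the quotient. ∎

### 5.3 Proof of Theorem 4

Let $X=\rho^\star/\rho^\star_{\mathbf{01}}$. By (1), $c=\rho^\star_{\mathbf{01}}Cm_-^{\otimes n}$ and $A_x=X_{x\bar x}$. Fix $i$, and define $c_i$ like $c$, with $m_+$ in the $i$th factor. Write
$$X_z=X_{(z,x'),(z,\bar x')},\qquad\tau=X_0+X_1,\qquad\zeta=X_0-X_1 .$$
By (1) again, $v=\tau c_i+\zeta c/\sqrt2$. Hence $\tau=\nu t$ and $\zeta=s-\beta_0t$, where $\nu=\tau(\mathbf 0)$ and $\beta_0=\sqrt2\,\nu\,\pi(c_i)$.

Since $X$ has rank one, $\tau^2-\zeta^2=4X_0X_1=4A_{(0,x')}A_{(1,x')}$. So $(\alpha,\beta)=(\nu^2-\beta_0^2,\beta_0)$ solves (2).

Direct substitution gives $X_0/X_1=-D_iw$ and $D_iw(\mathbf 1)=\overline{D_iw(\mathbf 0)}$. In particular, $|\tau(\mathbf 0)|,|\tau(\mathbf 1)|\ge\gamma^3$. The determinant of (2) is
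$$8\mathrm i\,\tau(\mathbf 1)\,\tau(\mathbf 0)^{-2}\,X_1(\mathbf 0)X_1(\mathbf 1)\,\mathrm{Im}\,D_iw(\mathbf 0)\ne0 .$$
The solution is therefore unique, and
$$\{f_i^+,f_i^-\}=\{X_0/A_{(1,x')},\ -X_1/A_{(1,x')}\}=\{D_i\psi,\ D_i\tilde\psi\}.$$
The operators $D_1$ and $D_i$ commute, and $D_1D_iw(\mathbf 0)\neq1$. So Step 3 selects the same vector, $\psi$ or $\tilde\psi$, for every $i$, and Step 4 returns it. The Fourier transforms cost $O(n6^n)$ operations and the rest costs $O(n4^n)$.

For stability, note that all entries of $X$ have modulus in $[\gamma^2,\gamma^{-2}]$. Since $m_+\perp m_-$, both $\|c\|$ and the distance from $c_i$ to $\mathbb Cc$ are at least $\gamma^33^{-n/2}$. So every quantity in Steps 1–3 is at most $(d/\gamma)^{O(1)}$ in modulus. Every divisor, the radicand $\nu^2$, the values of $f_i^\pm$ and the gap in Step 3 are at least $(\gamma/d)^{O(1)}$ in modulus.

Each value $f_i^\pm(x')$ results from a bounded number of inner products and scalar operations on Fourier coefficients. Its relative error is thus at most $(d/\gamma)^{O(1)}\epsilon$, up to exchanging the two signs, and Step 3 still chooses correctly. Step 4 multiplies at most $n$ factors, which costs a further factor $O(n)$.

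For the last assertion, write $\psi=g/\|g\|$ with $g$ a complex Gaussian vector. The amplitudes satisfy the bound by a union bound. The other $2n-1$ quantities in $\gamma(\psi)$ are ratios of polynomials in boundedly many real Gaussian coordinates. Up to relabelling, these polynomials come from a finite list independent of $n$. None is zero, as is seen at $g_{\mathbf 0}=e^{\mathrm i\pi/4}$ and $g_x=1$ for $x\ne\mathbf 0$. A real polynomial $f$ of degree $m$ in Gaussian variables satisfies $\Pr\big(|f|\le u(\mathbb Ef^2)^{1/2}\big)=O(mu^{1/m})$ [14]. Apply this to the numerators and Markov's inequality to the denominators, and take a union bound. ∎

### 5.4 Proof of Proposition 1

Here we use the computational basis. Let $\rho^\star$ be either GHZ state, and let $\rho'=\phi\phi^\dagger$. As $C$ and $C'$ are invertible, the vectors $p_b(\rho')$ and $p_b(\rho^\star)$ satisfy the same linear relations.

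If $b_j=\mathsf z$, then $p_b(\rho^\star)$ is unchanged by exchanging $\mathsf x$ and $\mathsf y$ at any other qubit $i$. So each conditional vector $\langle z|_j\phi$ has proportional components along the two eigenvectors of $\sigma_{\mathsf x}-\sigma_{\mathsf y}$ at qubit $i$. It is therefore a product vector or zero.

No qubit $j$ of $\phi$ is unentangled. Otherwise the same invariance would hold for every value of $b_j$, and it fails at $b=(\mathsf x,\dots,\mathsf x)$. Thus $\phi=|0\rangle\otimes\bigotimes_iu_i+|1\rangle\otimes\bigotimes_iu_i'$, with $u_i,u_i'$ linearly independent for each $i$. Since $n\ge3$, conditioning on qubit $i$ gives product vectors only if $u_i$ and $u_i'$ have disjoint supports. Hence $\phi=\alpha|x\rangle+\beta|\bar x\rangle$.

For $\rho^\star$, the settings $(\mathsf z,\mathsf x,\dots,\mathsf x)$ and $(\mathsf y,\mathsf x,\dots,\mathsf x)$ give equal distributions. This forces $\beta=\pm\alpha$. All settings in $\{\mathsf x,\mathsf y\}^n$ with exactly two $\mathsf y$'s also give equal distributions, which forces $x$ to be constant. So $\phi$ is one of the two GHZ states.

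For odd $n$, these two are spin flips of each other. For even $n$, the sum $\sum_{b\in\{\mathsf x,\mathsf z\}^n}(-1)^{\#\{i:\,b_i=\mathsf x\}}p_b$ vanishes for `GHZ`$_-$ and not for `GHZ`, so $\rho'=\rho^\star$.

For the `Hadamard` state, apply $a=(1-a_0-a_1)\mathrm{id}+a_0R_0+a_1R_1$ to one qubit. Its Bloch vector becomes
$$(1-a_0-a_1)(1,0,0)+(a_0-a_1)(1,1,1)/\sqrt3 .$$
This has unit length along a curve through $a_0=a_1=0$. Near that point, $(a\rho^\star,CB_a^{-1})$ is a rank-one explanation. ∎

## 6 Supporting lemmata

**Lemma 1.** *There is an injective algebra homomorphism $a\mapsto B_a$ from $\mathcal R$ to $\mathbb C^{d\times d}$ with $P(aX)=B_aP(X)$ for all $X$. If $X$ is nondegenerate, then $P(X)$ has rank $d$ and $a\mapsto aX$ is injective. In that case, $P(Y)=BP(X)$ implies $B=B_a$ and $Y=aX$ for some $a\in\mathcal R$.*

*Proof.* On one qubit, take $B_{\mathrm{id}}=I$ and $B_{R_z}=m_{zz}(1,1)$, and extend by tensor products. The three one-qubit matrices form a basis of the matrices that are upper triangular in the basis $(m_-,m_+)$.

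Let $e_A$ be the tensor product with $m_+$ on $A\subseteq[n]$ and $m_-$ elsewhere. Let $V_A=\mathrm{span}\{e_{A'}:A'\subseteq A\}$. The matrices $B_a$ are exactly those that preserve every $V_A$.

If $\xi$ has zero set $A$, then (1) shows that $\hat p_\xi(X)\in V_A$. Its $e_A$-coordinate is the antidiagonal entry of $\mathrm{Tr}_AX$ labelled by $\xi$. For nondegenerate $X$, induction on $|A|$ shows that $V_A$ is spanned by the $\hat p_\xi(X)$ whose zero set lies in $A$.

Taking $A=[n]$ gives $\mathrm{rank}\,P(X)=d$, and injectivity follows. If $P(Y)=BP(X)$, then $B\hat p_\xi(X)=\hat p_\xi(Y)$, so $B$ preserves every $V_A$. Thus $B=B_a$, and $Y=aX$ because $P$ is injective. ∎

For a positive integer $k$, put $\chi(j)=jk-j^2/4$ for $0\le j\le2k$, and $\chi(j)=k^2$ for $j\ge2k$.

**Lemma 2.** *Let $a\mapsto H_a$ be a linear map from a finite-dimensional complex space to $\mathbb C^{N\times N}$, and let $k\le N$. Suppose that the cones $\mathcal Z_j=\{a:\mathrm{rank}\,H_a\le j\}$ satisfy $\dim\mathcal Z_j\le\chi(j)$ for all $j\ge0$. Then there are $k$-dimensional subspaces $K',K$ such that $H_a$ vanishes on $K'\times K$ only for $a=0$.*

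*Proof.* The case $j=0$ of the hypothesis says that $a\mapsto H_a$ is injective. Fix $H$ of rank $j\ge1$, and consider pairs $\Phi',\Phi\in\mathbb C^{N\times k}$ with $\Phi'^TH\Phi=0$.

The condition $\mathrm{rank}(H\Phi)=s$ has codimension $(j-s)(k-s)$. Given such a $\Phi$, there are $sk$ independent linear conditions on $\Phi'$. The total is $jk-s(j-s)$, which is at least $\chi(j)$ for $0\le s\le\min(j,k)$.

Up to scaling, the $a$ with $\mathrm{rank}\,H_a=j$ form a family of dimension at most $\chi(j)-1$. The pairs that annihilate one of them therefore have positive codimension. Choose a full-rank pair outside these finitely many sets, and take its column spaces. ∎

**Lemma 3.** *Let $n\ge5$ and $k=\lceil3^{n/2}\rceil$, and write $u^\perp=\{f\in\mathbb C^d:f^Tu=0\}$. For $a\in\mathcal R^\circ$, let $H_a$ be the restriction of the bilinear form $a(uv^T)$ to $u^\perp\times v^\perp$. For $(u,v)$ in a dense open set, the hypothesis of Lemma 2 holds.*

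*Proof.* **The case $j=0$.** Let $X=uv^T$ be nondegenerate with no zero entry. If $H_a=0$, then $aX=\dot uv^T+u\dot v^T$ for some $\dot u,\dot v$. So $(aX)_{xy}=(\alpha_x+\beta_y)X_{xy}$ for some vectors $\alpha,\beta$. The first identity in (3) gives $\beta_{\bar x}=-\alpha_x$. With $X_z=X_{(z,x'),(z,\bar x')}$, the second gives
$$a_{i,z}(X_0+X_1)=(-1)^z(\alpha_{(0,x')}-\alpha_{(1,x')})X_z .$$
Hence $(X_0+X_1)(a_{i,0}X_1+a_{i,1}X_0)=0$ for every $x'$. For general $u,v$, the first factor never vanishes and $X_0/X_1$ is not constant in $x'$. So $a_{i,0}=a_{i,1}=0$ for all $i$, and $\alpha$ is constant. Then $aX=0$, and $a=0$ by Lemma 1.

**Reduction to sumsets.** Let $1\le j\le d-1$. Larger $j$ follow because $\chi$ is nondecreasing. The condition $\mathrm{rank}\,H_a\le j$ is closed in $(\mathbb C^d\setminus0)^2\times\mathbb P(\mathcal R^\circ)$. So $\dim\mathcal Z_j$ is upper semicontinuous in $(u,v)$, and it suffices to bound it at $u=v=(1,\dots,1)^T$.

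At this point, $a\mapsto a(uu^T)$ maps $\mathcal R$ bijectively onto the Hankel matrices, whose $(x,y)$ entry depends only on $x+y\in\{0,1,2\}^n$. Identify $\mathbb C^d$ with the multilinear polynomials in $n$ variables. A Hankel matrix is then a form $(f,f')\mapsto h(ff')$, where $h$ is a functional on polynomials of degree at most two in each variable.

The form $uu^T$ vanishes on $u^\perp$. So the functionals whose form has rank at most $j$ on $u^\perp$ make up a variety of dimension $\dim\mathcal Z_j+1$. Take a general point of one of its components, and let $I\subseteq u^\perp$ be the radical of the restricted form. Then $\dim I\ge d-1-j$. The rank is locally constant on the component, so every tangent functional vanishes on all products $ff'$ with $f,f'\in I$.

Fix a monomial order, and let $T\subseteq\{0,1\}^n$ be the set of leading exponents of $I$. Then $|T|=\dim I$, and the products span a space of dimension at least $|T+T|$. Therefore
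$$\dim\mathcal Z_j\le3^n-1-\min\{|T+T|:\ T\subseteq\{0,1\}^n,\ |T|=d-1-j\}.\tag{4}$$

**The cases $j=1,2$.** The complement $E$ of $T$ has $j+1\le3$ points and contains $e\le j$ edges of the cube. A point of $\{0,1,2\}^n$ corresponds to a face of the cube. It is missing from $T+T$ exactly when every antipodal pair of that face meets $E$.

This happens for $j+1$ vertices and $(j+1)n-e$ edges. It happens for at most $e(n-1)$ squares, since such a square contains an edge of $E$. It happens for no larger face. By (4),
$$\dim\mathcal Z_1\le3n-1\le k-\tfrac14=\chi(1),\qquad\dim\mathcal Z_2\le5n-2\le2k-1=\chi(2)$$
for $n\ge5$.

**The cases $j\ge3$.** Let $\theta=\log_23$. By [9, 10], $|T+T'|\ge(|T||T'|)^{\theta/2}$ for all $T,T'\subseteq\{0,1\}^n$. By (4), it suffices to show that
$$\Gamma(j):=\chi(j)+(d-1-j)^\theta-(3^n-1)\ge0 .$$
Let $j_1=26$ if $n=5$, and $j_1=2k$ if $n\ge6$. For $j\ge j_1$ we have $\chi(j)\ge3^n-1$, so $\Gamma(j)\ge0$. When $n=5$, this uses $k=16$ and $\chi(26)=247$.

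On the interval $[3,j_1]$ we have $d-1-j\ge5$, so
$$\Gamma''(j)\le-\tfrac12+\theta(\theta-1)5^{\theta-2}<0 .$$
By concavity, only $j=3$ remains. For $n=5$, $\Gamma(3)=45.75+28^\theta-242>0$, because $28^\theta>196.6$. For $n\ge6$, use $(d-4)^\theta\ge3^n-4\theta(3/2)^n$ and $k\ge\frac{64}{27}(3/2)^n$ to get
$$\Gamma(3)\ge\big(\tfrac{64}{9}-4\theta\big)(3/2)^n-\tfrac54>0 .\qquad∎$$

## References

[1] J. L. Kim, G. Kollias, A. Kalev, K. X. Wei, A. Kyrillidis. Fast quantum state reconstruction via accelerated non-convex programming. arXiv:2104.07006.

[2] A. Jayakumar, S. Chessa, C. Coffrin, A. Y. Lokhov, M. Vuffray, S. Misra. Universal framework for simultaneous tomography of quantum states and SPAM noise. arXiv:2308.15648.

[3] A. Taherpour, A. Sadeghi, G. B. Giannakis. Distributed learning of quantum state tomography robust to readout errors. arXiv:2604.14428.

[4] A. M. Brańczyk et al. Self-calibrating quantum state tomography. *New J. Phys.* 14 (2012), 085003.

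[5] I. Roth, J. Wilkens, D. Hangleiter, J. Eisert. Semi-device-dependent blind quantum tomography. arXiv:2006.03069.

[6] L. M. Jeanette, J. Wilkens, I. Roth, A. Than, A. M. Green, D. Hangleiter, N. M. Linke. Blind calibration of a quantum computer. arXiv:2501.05355.

[7] P. A. Bekker, J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra Appl.* 264 (1997), 255–263.

[8] T. W. Anderson, H. Rubin. Statistical inference in factor analysis. *Proc. Third Berkeley Symposium*, vol. 5 (1956), 111–150.

[9] D. R. Woodall. A theorem on cubes. *Mathematika* 24 (1977), 60–62.

[10] D. Hajela, P. Seymour. Counting points in hypercubes and convolution measure algebras. *Combinatorica* 5 (1985), 205–214.

[11] A. Iarrobino, V. Kanev. *Power Sums, Gorenstein Algebras, and Determinantal Loci.* Lecture Notes in Math. 1721, Springer, 1999.

[12] M. Marcus, B. N. Moyls. Transformations on tensor product spaces. *Pacific J. Math.* 9 (1959), 1215–1221.

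[13] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4 (1964), 1–17.

[14] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001), 233–248.
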